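# Dimension-Free Estimation of Non-Reciprocal Interactions in Stochastic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what one trajectory of length $T$ reveals about the drift matrix $A$ of a linear stochastic differential equation when the network is dense, far larger than $T$, and mostly unobserved. Existing guarantees for large networks require sparsity, symmetry, or few hidden nodes. We show that the non-reciprocal part $A-A^\top$ can be learned under a bound on the operator norm of $A$, with no further condition on the network, not even stability. Each entry is estimated from the two nodes involved at the rate $\sqrt{\log T/T}$. All entries among $k$ nodes are estimated to accuracy $\alpha$ in time of order $\alpha^{-2}\log(1/\alpha)\log k$. For large networks this is optimal up to a constant, even if every node is observed. We also show that no other linear functional of a fixed block of $A$ can be estimated uniformly in the dimension. Finally, we apply the method to entropy production and to nonlinear drifts.

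## 1 Introduction

Linear stochastic differential equations are a standard model for networks of interacting units. The state $X_t\in\mathbb R^p$ evolves as
$$dX_t=AX_t\,dt+dW_t,$$
and the network has an edge $j\to i$ when $A_{ij}\neq0$ and $i\ne j$. Learning the network amounts to estimating entries of $A$ from a path observed on $[0,T]$ [1, 2].

We are interested in networks with no sparsity, in which $p$ is arbitrarily large and only some nodes are recorded. A few electrodes in a neural circuit are a typical example. Regression on the recorded nodes is then biased by the unrecorded ones, and regression on all nodes would need $T$ to exceed $p$. It is natural to ask whether any direct interaction can be learned in a time that does not depend on $p$. We answer this question for all linear functionals of a fixed block of $A$. The learnable ones are exactly the functionals of the *non-reciprocity matrix* $\Delta=A-A^\top$, and we determine the optimal rate for its entries.

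The matrix $\Delta$ is of independent interest. It vanishes exactly when the stationary process is reversible [17], and departures from reversibility are studied in neuroscience and statistical physics [18, 19, 20]. If no two nodes point to each other, as in an acyclic network, the support of $\Delta$ is the skeleton of the network.

Finite-sample theory for this model began with [1]. There, the Lasso recovers a network with degree $d$ and edge weights at least $\alpha$ in time of order $d^2(d+\alpha^{-2})\log p$, under stability and irrepresentability conditions. A lower bound of order $\alpha^{-2}\log p$ is given in [2]. Sharper estimation rates appear in [3, 4, 5]. These upper bounds all concern sparse, stable and fully observed systems. Hidden nodes are allowed in [6, 7], provided that there are not too many of them. The results surveyed in [8] allow many hidden nodes, for symmetric interactions on random graphs. In discrete time, [9] shows that a symmetric interaction matrix is a difference of two lagged covariances, so it can be estimated pair by pair. These works recover more than $\Delta$, and our lower bounds show that some structural assumption is needed to do so.

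Two population-level observations are closest to our approach. The imaginary part of the inverse spectral density is used for topology learning in [10], where hidden nodes are handled by a sparse plus low-rank decomposition. In [11], short-time correlations induced by fast noise identify a delayed link from its two endpoints alone. Neither gives a dimension-free finite-sample guarantee. We build on the Legendre expansion of the Lévy area (see [12]), and our rate is the one familiar from estimating an analytic function at a point [13]. Our lower bounds use the second moment method [14] in the Gaussian form of [15].

Section 2 presents the estimator, and Section 3 gives the upper and lower bounds. Section 4 contains two applications, and Section 5 discusses limitations. All proofs are in the appendix.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$. For a random variable, $\|\xi\|_{L^a}=(\mathbb E|\xi|^a)^{1/a}$. The letters $c,C,C'$ denote positive absolute constants that may change between lines.

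## 2 Methodology

### 2.1 The non-reciprocity matrix

We allow correlated noise. Let
$$dX_t=AX_t\,dt+\sigma\,dW_t,\qquad D=\sigma\sigma^\top,\qquad \Delta=AD-DA^\top,\tag{2.1}$$
where $W$ is a standard Brownian motion in $\mathbb R^p$, and both $A$ and $\sigma$ are unknown. When $\sigma=I$, we have $\Delta=A-A^\top$. We observe the coordinates in a set $\Omega\subseteq\{1,\dots,p\}$, with $|\Omega|\ge2$, over the interval $[0,T]$. The goal is to estimate $\Delta_{ij}$ for $i,j\in\Omega$. The dimension $p$ need not be known.

### 2.2 Legendre scores

Let $P_k$ be the Legendre polynomials, so that $\phi_k(t)=\sqrt{(2k+1)/T}\,P_k(2t/T-1)$ is an orthonormal basis of $L^2[0,T]$. Define
$$Y_k=\int_0^T\phi_k\,dX,\qquad Z_k=\int_0^T\phi_k\,dW,\qquad \nu_k=\frac{T}{2\sqrt{4k^2-1}}\quad(k\ge1).$$
The $i$th coordinate of the score $Y_k$ depends only on the path of node $i$. The vectors $Z_0,Z_1,\dots$ are independent standard Gaussians. Appendix A shows that
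$$Y_k=\sigma Z_k+A(\nu_kY_{k-1}-\nu_{k+1}Y_{k+1}),\qquad k\ge1.\tag{2.2}$$
When $k$ is a large multiple of $T$, the coefficients $\nu_k$ are small. To first order, (2.2) then gives $\mathbb E\,Y_kY_{k-1}^\top\approx\nu_k\Delta$. Indirect paths and common causes appear only at higher orders.

### 2.3 Estimation by extrapolation

Larger $k$ gives less bias but a weaker signal. We will see that the bias is, up to a negligible error, an even analytic function of $1/k$. We therefore extrapolate to $k=\infty$. For an integer $m\ge1$, set
$$q=\lceil16T\rceil+12m^3,\qquad n=4q,\qquad \bar n=24m^2n,\qquad v_k=n/k.$$
Let $w_n,\dots,w_{\bar n}$ solve
$$\min_w\ \sum_{k=n}^{\bar n}\frac{w_k^2}{v_k^2}\quad\text{subject to}\quad\sum_kw_k=1,\qquad\sum_kw_kv_k^{2a}=0\quad(a=1,\dots,m).\tag{2.3}$$
Our estimator is
$$\hat\Delta=\sum_{k=n}^{\bar n}\frac{w_k}{2\nu_k}\left(Y_kY_{k-1}^\top-Y_{k-1}Y_k^\top\right).\tag{2.4}$$

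### 2.4 Computation

**Algorithm 1.** *Input:* the paths of the nodes in $\Omega$, and $m$.

1. Form $H_{ab}=\sum_kv_k^{2+2a+2b}$ for $0\le a,b\le m$, and solve $H\lambda=(1,0,\dots,0)^\top$.
2. Set $w_k=v_k^2\sum_a\lambda_av_k^{2a}$.
3. Compute the scores with indices $n-1,\dots,\bar n$ for each node in $\Omega$.
4. Return the $\Omega\times\Omega$ block of (2.4).

Appendix A shows that steps 1 and 2 solve (2.3). We use $m=O(\log(eT))$. There are then $O(T\log^2(eT))$ scores per node, and step 4 takes $O(|\Omega|^2T\log^2(eT))$ operations.

## 3 Theoretical properties

**Assumption 3.1.** $\|A\|\le1$ and $\|\sigma\|\le1$.

This fixes the units of time and space. If $\|A\|\le L$, the process $\sqrt L\,X_{t/L}$ has drift matrix $A/L$ and is observed for time $LT$. The matrix $A$ may be dense, non-normal or explosive.

**Assumption 3.2.** $T\ge1$, the initial state $X_0$ is independent of $W$, and $\mathbb E(u^\top X_0)^2\le e^{2T}$ for every unit vector $u$.

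**Theorem 3.1.** *Suppose Assumptions 3.1 and 3.2 hold. Let $1\le x\le T$ and $m=\lceil\log(eT/x)\rceil$. For every $p$ and every pair $i,j$,*
$$\mathbb P\left(|\hat\Delta_{ij}-\Delta_{ij}|>C\sqrt{\frac{x\log(eT/x)}{T}}\right)\le3e^{-x}.\tag{3.1}$$
*In particular, let $\alpha,\delta\in(0,1/2]$ and $x=\log(3|\Omega|^2/\delta)$. If*
$$T\ge C'\,\frac{\log(1/\alpha)}{\alpha^2}\,\log\frac{|\Omega|}{\delta},\tag{3.2}$$
*then $\max_{i,j\in\Omega}|\hat\Delta_{ij}-\Delta_{ij}|\le\alpha/3$ with probability at least $1-\delta$.*

Thresholding gives structure recovery with no dependence on the degree, the mixing time or the number of hidden nodes.

**Corollary 3.2.** *Under the conditions of (3.2), suppose that $D$ is diagonal. Suppose also that for distinct $i,j\in\Omega$ we have $A_{ij}A_{ji}=0$, and $|A_{ij}|D_{jj}\ge\alpha$ whenever $A_{ij}\ne0$. Then, with probability at least $1-\delta$, the adjacent pairs in $\Omega$ are exactly those with $|\hat\Delta_{ij}|>\alpha/2$. If the edge weights within $\Omega$ are positive, the edges $j\to i$ are exactly those with $\hat\Delta_{ij}>\alpha/2$.*

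Our lower bounds hold in a much more favorable setting. Let
$$\mathcal A_p=\left\{-\tfrac12(I-B):\ B\in\mathbb R^{p\times p},\ \|B\|\le\tfrac1{10}\right\}.$$
For $A\in\mathcal A_p$, let $\mathbb P_A$ be the law on $[0,T]$ of **all** $p$ coordinates of the stationary process with $\sigma=I$. These processes are well conditioned, mix in constant time, and satisfy both assumptions when $T\ge1$. Let $\mathbb P_0$ be the law for the edgeless network $A=-I/2$. For a prior $\pi$ on $\mathcal A_p$, write $\mathbb P_\pi=\int\mathbb P_A\,d\pi(A)$.

**Theorem 3.3.** *There are absolute constants $c,\alpha_0>0$ with the following property. Suppose that $0<\alpha\le\alpha_0$, $p\ge\alpha^{-5}$, and*
$$1\le T\le c\,\frac{\log(1/\alpha)}{\alpha^2}\,\log|\Omega|.$$
*Then there is a prior $\pi$ on acyclic networks in $\mathcal A_p$, each with an edge of weight $\alpha$ inside $\Omega$, such that $\mathrm{TV}(\mathbb P_\pi,\mathbb P_0)\le1/4$. If $|\Omega|\le p/2$, this can be taken to be the only edge inside $\Omega$. Consequently, every estimator $\tilde\Delta$ satisfies*
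$$\sup_{A\in\mathcal A_p}\mathbb P_A\Big(\max_{i,j\in\Omega}|\tilde\Delta_{ij}-\Delta_{ij}|\ge\alpha/2\Big)\ge3/8.$$

Thus (3.2) has the optimal order at constant confidence, both for estimation and for Corollary 3.2. In particular, the factor $\log(1/\alpha)$ is necessary. For a single entry, the minimax rate is $\sqrt{\log T/T}$ once $p\ge T^{5/2}$ and $T$ is large. In that regime, observing the other $p-2$ nodes improves the error by at most a constant factor.

The next result shows that the symmetric part behaves differently.

**Theorem 3.4.** *Let $M$ be supported on the leading $k\times k$ block. If $T\ge1$ and $p\ge k+\lceil6400T^2\rceil$, then every estimator $\hat\theta$ satisfies*
$$\sup_{A\in\mathcal A_p}\mathbb P_A\left(|\hat\theta-\langle M,A\rangle|\ge\frac{\|M+M^\top\|}{2000}\right)\ge\frac38.$$

If $M$ is antisymmetric and $\sigma=I$, then $\langle M,A\rangle=\frac12\langle M,\Delta\rangle$. Theorems 3.1 and 3.4 therefore give a complete dichotomy: **$\langle M,A\rangle$ can be estimated consistently, uniformly in $p$, if and only if $M$ is antisymmetric.**

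## 4 Applications

### 4.1 Entropy production

Let $\sigma=I$, and let $X$ be stationary with covariance $\Sigma$. Put $Q=A\Sigma-\Sigma A^\top$. The entropy production rate, which is the Kullback–Leibler rate between the process and its time reversal, is [17]
$$\mathcal E=\tfrac12\operatorname{tr}(Q\Sigma^{-1}Q^\top).$$
Estimates based on fitting all $p^2$ drift coefficients have a bias of order $p^2/T$ [19]. We instead observe all nodes on $[-T,T]$, compute $\hat\Delta$ on $[0,T]$ with $m=\lceil\log(eT)\rceil$, and set
$$\hat Q=\frac1T\int_{-T}^0\left(dX_t\,X_t^\top-X_t\,dX_t^\top\right),\qquad\hat{\mathcal E}=\tfrac12\langle\hat\Delta,\hat Q\rangle.$$

**Theorem 4.1.** *Suppose that $\|A\|\le1$, $A+A^\top\preceq-\rho I$ with $\rho>0$, and $T\ge\max\{1,\log p\}$. Then, for a constant $C_\rho$ depending only on $\rho$,*
$$\mathbb E|\hat{\mathcal E}-\mathcal E|\le C_\rho\sqrt{\log(eT)}\left(\sqrt{\mathcal E/T}+p/T\right).$$

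Since $\mathcal E\le C_\rho p$, the entropy production per node of a dense network can be estimated consistently from a trajectory of length $O(\log p)$.

### 4.2 Nonlinear drifts

Let $dX_t=b(X_t)\,dt+dW_t$, with $X_0$ independent of $W$. Split $[0,T]$ into $\lceil T^{4/3}\rceil$ blocks of equal length $h$. Compute the scores $Y_1,Y_2$ on each block, using that block's Legendre basis, and set
$$\check\Delta=\frac{\sqrt{15}}T\sum_{\text{blocks}}\left(Y_2Y_1^\top-Y_1Y_2^\top\right).$$
Let $\kappa$ be the $1$-periodic function equal to $30u^2(1-u)^2$ on $[0,1]$. It is nonnegative and has mean one. The target is the average curl along the path,
$$\bar\Delta_{ij}=\frac1T\int_0^T\kappa(t/h)\,(\partial_jb_i-\partial_ib_j)(X_t)\,dt.$$
If $b(y)=-\nabla\Psi(y)+\frac12\Delta y$ with $\Delta$ antisymmetric, then $\bar\Delta=\Delta$ whatever the potential $\Psi$ is.

**Theorem 4.2.** *Let $T\ge1$ and $b\in C^1$, with Jacobian satisfying $\sup_y\|\nabla b(y)\|\le1$. Suppose that, for some $K\ge1$,*
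$$\|b_l(X_t)-b_l(X_s)\|_{L^4}^2\le K|t-s|\qquad\text{for } l\in\{i,j\},\ |t-s|\le1.$$
*Then $\mathbb E|\check\Delta_{ij}-\bar\Delta_{ij}|\le CKT^{-1/3}$.*

For example, suppose that $|b_l(y)-b_l(y')|\le\sum_k\lambda_{lk}|y_k-y'_k|$ with $\sum_k\lambda_{lk}\le\Lambda$, and that $\|b_k(X_t)\|_{L^4}\le\Lambda'$ for all $k,t$. By Minkowski's inequality, one may take $K=\max\{1,\Lambda^2(2+\Lambda')^2\}$, which does not involve $p$.

## 5 Discussion

We have identified which linear functionals of an unstructured drift matrix can be learned in a time independent of the size of the network. Relative to the parametric rate, arbitrary dimension and arbitrary hidden nodes together cost a factor $\sqrt{\log T}$ per entry.

As in [2, 3, 4], we assume continuous observation without measurement error. The estimator relies on time scales shorter than $1/\|A\|$, so coarse sampling would call for a different analysis. We have not optimized constants or located the smallest dimension at which the factor $\sqrt{\log T}$ becomes necessary. We do not claim that the rates in Section 4 are optimal.

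## Appendix A. Derivation of the estimator

**Proof of (2.2).** Let $\Phi_k(t)=\int_0^t\phi_k$. For $k\ge1$, the identity $(2k+1)P_k=(P_{k+1}-P_{k-1})'$ gives
$$\Phi_k=\nu_{k+1}\phi_{k+1}-\nu_k\phi_{k-1},\qquad\Phi_k(0)=\Phi_k(T)=0.$$
Integration by parts yields $\int\phi_kX\,dt=-\int\Phi_k\,dX=\nu_kY_{k-1}-\nu_{k+1}Y_{k+1}$. Now integrate $\phi_k$ against (2.1). ∎

**Lemma A.1.** *Algorithm 1 solves (2.3), and the solution satisfies*
$$\sum_k\frac{w_k^2}{v_k^2}\le\frac{8m}n,\qquad\max_k\frac{|w_k|}{v_k}\le\frac{10m^{3/2}}n,\qquad\sum_k|w_k|\le4\sqrt m.$$

*Proof.* Let $f$ be an even polynomial of degree at most $2m$ with $\int_0^1f^2=1$. Expand it in the orthonormal basis $\sqrt{4a+1}\,P_{2a}$, $0\le a\le m$. We have $|P_{2a}|\le1$ on $[0,1]$ and $P_{2a}(0)^2=\binom{2a}a^216^{-a}\le1/(2a+1)$. By Cauchy–Schwarz,
$$\sup_{[0,1]}f^2\le(m+1)(2m+1)\le6m^2,\qquad f(0)^2\le4m.\tag{A.1}$$
The function $f^2$ has degree at most $2m$ in $v^2$, so it has at most $2m$ monotone pieces on $[0,1]$. Its total variation there is therefore at most $12m^3$. Since $v_k-v_{k+1}\le v_k^2/n\le1/n$, comparison with a Riemann sum gives
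$$1\le6m^2v_{\bar n+1}+\frac{12m^3}n+\frac1n\sum_kv_k^2f(v_k)^2.$$
The first two terms are each at most $1/4$. Hence every even polynomial of degree at most $2m$ satisfies
$$\sum_kv_k^2f(v_k)^2\ge\frac n2\int_0^1f^2.\tag{A.2}$$

The left side of (A.2) thus defines an inner product, with Gram matrix $H$ in the monomial basis. Let $f_*$ represent evaluation at zero in this inner product. The weights $w_k=v_k^2f_*(v_k)$ are those of Algorithm 1, and they are the minimum-norm solution of (2.3). Their objective value is the squared norm of the evaluation functional, which is at most $8m/n$ by (A.1) and (A.2).

Next, (A.2) gives $\int_0^1f_*^2\le16m/n^2$, so (A.1) gives $\sup|f_*|\le10m^{3/2}/n$. The last claim follows from Cauchy–Schwarz and $\sum_kv_k^2\le2n$. ∎

## Appendix B. Proofs of the theoretical properties

The upper bounds use the decomposition $\hat\Delta=\Delta+\mathcal B+\mathcal N+\mathcal R$ of Lemma C.1. The lower bounds use Lemma C.2 and the following notation. For $\omega\in\mathbb R$ and a square matrix $B$ with $\|B\|\le1/10$, let
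$$z=\frac1{1+2\mathrm i\omega},\qquad G_B(\omega)=(I-zB)^{-1}(I-\bar zB^\top)^{-1}-I.$$
For a scalar or matrix function $G$, put $[G]^2=\frac1{2\pi}\int\|G(\omega)\|_F^2\,d\omega$. Note that $|z|\le1$, $z+\bar z=2|z|^2$ and $[z]^2=1/4$.

### B.1 Proof of Theorem 3.1 and Corollary 3.2

We have $m\le2+\log T$, so Lemma C.1 applies. We bound the three error terms.

- Since $4^{-m}\le x/T$, we have $|\mathcal B_{ij}|\le2\sqrt{mx/T}$.
- The quantity $m\sqrt{x/T}$ is bounded by an absolute constant. Hence $|\mathcal N_{ij}|\le C\sqrt{mx/T}$ with probability at least $1-2e^{-x}$.
- By Markov's inequality, $|\mathcal R_{ij}|\le Ce^{x-30T}\le C/T$ with probability at least $1-e^{-x}$.

This proves (3.1). The function $\log(ey)/y$ decreases on $[1,\infty)$. Taking $y=T/x$ and $C'$ large in (3.2) makes the threshold in (3.1) at most $\alpha/3$. A union bound over pairs completes the proof of the theorem.

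For the corollary, $\Delta_{ij}=A_{ij}D_{jj}-A_{ji}D_{ii}$, and for $i\ne j$ at most one term is nonzero. Thus $\Delta_{ij}=0$ for non-adjacent pairs and $|\Delta_{ij}|\ge\alpha$ for adjacent pairs. When the weights are positive, its sign gives the direction. ∎

### B.2 Proof of Theorem 3.3

We construct a small network in which indirect paths almost cancel a direct edge. Put $\varepsilon=2\alpha$, $\beta=1/20$ and $s=\lfloor\frac1{15}\log(1/\varepsilon)\rfloor$. Define $\theta_0,\dots,\theta_{s-1}$ by
$$g(z)=\frac\varepsilon s\sum_{k=0}^{s-1}z(1-2z)^k=\frac\varepsilon{2s}\big(1-(1-2z)^s\big)=\sum_{l=0}^{s-1}\theta_lz^{l+1}.$$
Then $\theta_0=\varepsilon$, and
$$\zeta:=\sum_l|\theta_l|\beta^{-l}\le\varepsilon\,41^s\le\varepsilon^{3/4}.$$
The substitution $2\omega=\tan(\vartheta/2)$ gives $|z|^2d\omega=d\vartheta/4$ and $1-2z=-e^{-\mathrm i\vartheta}$. The functions $z(1-2z)^k$ are therefore orthogonal, and
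$$[g]^2=\frac{\varepsilon^2}{4s}.\tag{B.1}$$

Take $d=s+1$ nodes, labeled $0,\dots,s$. The only nonzero entries of $B$ are
$$B_{l,l-1}=\beta\quad(1\le l<s),\qquad B_{s,l}=\theta_l\beta^{-l}\quad(0\le l<s).$$
For small $\alpha_0$, we have $s\ge2$ and $\|B\|\le\beta+\zeta\le1/10$. We call nodes $0$ and $s$ visible.

Row $0$ of $(I-zB)^{-1}$ is $e_0^\top$. Row $s$ is $e_s^\top+\sum_{l<s}t_le_l^\top$, where
$$t_l=\sum_{k=l}^{s-1}B_{s,k}\,\beta^{k-l}z^{k-l+1}.$$
Thus $t_0=g(z)$ and $\sum_l|t_l|\le2\zeta|z|$. The visible block of $G_B$ has entries
$$(G_B)_{00}=0,\qquad(G_B)_{s0}=\overline{(G_B)_{0s}}=g(z),\qquad(G_B)_{ss}=\sum_l|t_l|^2\le4\zeta^2|z|^2.$$
By (B.1), for small $\alpha_0$ the quantity $\gamma$ in Lemma C.2 satisfies
$$\gamma\le\frac{\varepsilon^2}{2s}+4\varepsilon^3\le\frac{C\alpha^2}{\log(1/\alpha)}.$$

Choose $\ell=\lfloor\frac12\min\{|\Omega|,p/2\}\rfloor$ disjoint pairs in $\Omega$ as the possible positions of the visible nodes. Then $\log(1+\ell)\ge\frac13\log|\Omega|$. For small $c$, the bound on $T$ gives
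$$5T\gamma\le\tfrac1{16}\log(1+\ell)\le\log(1+\ell/16).$$
Give each of the other $s-1$ nodes its own block of $\mu=\lfloor p/(2d)\rfloor$ unused coordinates. These can be chosen outside $\Omega$ when $|\Omega|\le p/2$. Since $p\ge\alpha^{-5}$, we have $T\le p^{2/5}\log^2p$ and $d\le\log p$. Hence $\mu\ge400T^2d^4$ for small $\alpha_0$.

Lemma C.2 now gives $\mathrm{TV}(\mathbb P_\pi,\mathbb P_0)\le1/4$. Each network in the prior is acyclic, and its visible pair is joined by an edge of weight $\varepsilon/2=\alpha$.

Finally, consider the test that rejects $\mathbb P_0$ when $\max_{i,j\in\Omega}|\tilde\Delta_{ij}|\ge\alpha/2$. Its two error probabilities sum to at least $3/4$. Either error implies an estimation error of at least $\alpha/2$. ∎

### B.3 Proof of Theorem 3.4

Let $\varepsilon=1/250$ and
$$B=\begin{pmatrix}-\varepsilon&\sqrt{2\varepsilon+\varepsilon^2}\\0&0\end{pmatrix},$$
so that $\|B\|\le1/10$. Call the first node visible. Since $z+\bar z=2|z|^2$,
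$$1+(G_B)_{11}=\frac{1+(2\varepsilon+\varepsilon^2)|z|^2}{|1+\varepsilon z|^2}=1.$$
Thus $\gamma=0$. Choose a unit vector $u$, supported on the first $k$ coordinates, with $|u^\top Mu|=\|M+M^\top\|/2$. Apply Lemma C.2 with $\ell=1$, sending the visible node to $u$ and spreading the other node over the last $\mu=p-k$ coordinates.

Under the resulting prior, $\langle M,A\rangle$ differs from $\langle M,-I/2\rangle$ by the fixed amount $-\frac\varepsilon2u^\top Mu$. Its magnitude is $\|M+M^\top\|/1000$. The testing argument of B.2 finishes the proof. ∎

### B.4 Proof of Theorem 4.1

From $\Sigma=\int_0^\infty e^{At}e^{A^\top t}dt$ we obtain $\frac12I\preceq\Sigma\preceq\rho^{-1}I$. The Lyapunov equation $A\Sigma+\Sigma A^\top=-I$ gives $A=\frac12(Q-I)\Sigma^{-1}$. Since $Q$ is antisymmetric, it follows that
$$\mathcal E=\tfrac12\langle\Delta,Q\rangle,\qquad\|\Delta\|_F^2\le4\mathcal E,\qquad\|Q\|_F^2\le2\mathcal E/\rho,\qquad\|Q\|\le2/\rho.$$

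For a deterministic $M$, put $M'=M-M^\top$. Then
$$\langle M,\hat Q\rangle=\frac1T\int_{-T}^0X_t^\top A^\top M'X_t\,dt+\frac1T\int_{-T}^0(M'X_t)^\top dW_t,$$
which has mean $\langle M,Q\rangle$. By Isserlis' formula, the covariance of the first integrand at times $t$ and $t'$ is at most $2\|M'\|_F^2\rho^{-2}e^{-\rho|t-t'|}$ in absolute value. Together with the Itô isometry, this gives $\operatorname{Var}\langle M,\hat Q\rangle\le C_\rho\|M\|_F^2/T$. Summing over entries,
$$\mathbb E\|\hat Q\|_F^2\le C_\rho(\mathcal E+p^2/T).$$

By Lemma C.1,
$$2(\hat{\mathcal E}-\mathcal E)=\langle\Delta+\mathcal B,\hat Q-Q\rangle+\langle\mathcal B,Q\rangle+\langle\mathcal N,\hat Q\rangle+\langle\mathcal R,\hat Q\rangle,$$
and $\|\mathcal B\|\le\sqrt m/T$. The first two terms have total expected magnitude at most $C_\rho(\sqrt{\mathcal E/T}+p\sqrt m/T)$. The matrix $\mathcal N$ depends only on Brownian increments after time zero, so it is independent of $\hat Q$. Also, $\mathbb E\|\mathcal R\|_F^2\le Cp^2e^{-60T}\le C/T$. Each of the last two terms therefore has expected magnitude at most $C\sqrt{m/T}\,(\mathbb E\|\hat Q\|_F^2)^{1/2}$. Adding these bounds proves the theorem. ∎

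### B.5 Proof of Theorem 4.2

Consider one block, shifted to $[0,h]$, and note that $h\le1$. Let $\mathbb E_0$ denote expectation given the past at its start. For $a\in\{1,2\}$, we have $\int\phi_a=0$, so
$$Y_a=Z_a+\xi_a,\qquad\xi_a=\int_0^h\phi_a(t)\,\big(b(X_t)-b(X_0)\big)\,dt.$$
The increment assumption gives $\|\xi_{a,l}\|_{L^4}\le\sqrt K\,h$ for $l\in\{i,j\}$.

Expand $Y_{2,i}Y_{1,j}-Y_{1,i}Y_{2,j}$. The part quadratic in $Z$ is centered, has variance $2$, and is independent across blocks. It contributes at most $C/\sqrt{hT}$ to the expected error. The part quadratic in $\xi$ contributes at most $CKh$. The remaining part is
$$\chi=\xi_{2,i}Z_{1,j}-\xi_{1,i}Z_{2,j}-\xi_{2,j}Z_{1,i}+\xi_{1,j}Z_{2,i}.$$

The process $W-Z_{a',j}\Phi_{a'}e_j$ is independent of $Z_{a',j}$. Holding it fixed, the derivative of $X_t$ with respect to $Z_{a',j}$ is $\int_0^tJ_{t,s}e_j\phi_{a'}(s)\,ds$. Here $\partial_tJ_{t,s}=\nabla b(X_t)J_{t,s}$ and $J_{s,s}=I$, so $\|J_{t,s}-I\|\le e^h-1\le2h$. Gaussian integration by parts and $\int|\phi_a|\le\sqrt h$ give
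$$\left|\mathbb E_0[\xi_{a,i}Z_{a',j}]-\mathbb E_0\int_0^h\phi_a\Phi_{a'}\,\partial_jb_i(X_t)\,dt\right|\le2h^2,$$
and likewise with $i$ and $j$ exchanged. Direct calculation shows that $\phi_2\Phi_1-\phi_1\Phi_2=\kappa(t/h)/\sqrt{15}$. Hence
$$\chi-\frac1{\sqrt{15}}\int_0^h\kappa(t/h)(\partial_jb_i-\partial_ib_j)(X_t)\,dt$$
has conditional mean at most $8h^2$ in absolute value, and second moment at most $CKh^2$. After subtracting their conditional means, these variables form a martingale difference sequence over the blocks. Therefore
$$\mathbb E|\check\Delta_{ij}-\bar\Delta_{ij}|\le C\left(\frac1{\sqrt{hT}}+Kh+\sqrt{Kh/T}\right).$$
Since $\frac12T^{-1/3}\le h\le T^{-1/3}$, the theorem follows. ∎

## Appendix C. Lemmas used in the proofs

**Lemma C.1.** *Suppose Assumptions 3.1 and 3.2 hold and $1\le m\le2+\log T$. Then $\hat\Delta=\Delta+\mathcal B+\mathcal N+\mathcal R$, where:*

*(i) $\mathcal B$ is deterministic and $\|\mathcal B\|\le2\sqrt m\,4^{-m}$.*

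*(ii) $\mathcal N$ depends only on the increments of $W$ on $[0,T]$. For every deterministic $M$ and $x>0$, we have $\mathbb E\langle M,\mathcal N\rangle^2\le C\|M\|_F^2\,m/T$ and*
$$\mathbb P\left(|\langle M,\mathcal N\rangle|>C\|M\|_F\big(\sqrt{mx/T}+m^{3/2}x/T\big)\right)\le2e^{-x}.$$

*(iii) $\mathbb E|\mathcal R_{ij}|\le Ce^{-30T}$. If $X_0$ is Gaussian, the same bound holds for $\|\mathcal R_{ij}\|_{L^2}$.*

*Proof.* We have $m^3\le10T$, so $n\le CT$. Put $c_k=w_k/\nu_k$. Since $\nu_k\ge Tv_k/(4n)$, Lemma A.1 gives
$$\sum_kc_k^2\le\frac{Cm}T,\qquad\max_k|c_k|\le\frac{Cm^{3/2}}T,\qquad\sum_k|c_k|\le Cm^{3/2}\le C\sqrt T.\tag{C.1}$$

*Step 1: the remainder.* Let $N$ be the antisymmetric tridiagonal matrix on the indices $\{q,q+1,\dots\}$ with $N_{k,k-1}=\nu_k$. Its absolute row and column sums are at most $T/(2q)\le1/32$, so $\|N\|\le1/32$. For $k>q$, equation (2.2) reads $Y_k=\sigma Z_k+A(NY)_k$. For $k\ge n-1$, we may iterate it $q$ times:
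$$Y_k=\tilde Y_k+A^q(N^qY)_k,\qquad\tilde Y_k=\sum_{r=0}^{q-1}A^r\sigma(N^rZ)_k.$$
The stacked vector $(\tilde Y_k)$ is centered Gaussian, with covariance at most $(32/31)^2I\preceq2I$.

For $|u|\le1$, variation of constants gives $\|u^\top X_t\|_{L^2}\le2e^{2T}$ on $[0,T]$. Hence $\|u^\top Y_l\|_{L^2}\le1+2\sqrt T e^{2T}\le3e^{3T}$ for every $l$. It follows that
$$\|u^\top(Y_k-\tilde Y_k)\|_{L^2}\le3e^{3T}32^{-q}\le e^{-32T}.\tag{C.2}$$

Let $\Delta^\circ$ be (2.4) with $\tilde Y$ in place of $Y$, and define
$$\mathcal R=\hat\Delta-\Delta^\circ,\qquad\mathcal N=\Delta^\circ-\mathbb E\Delta^\circ,\qquad\mathcal B=\mathbb E\Delta^\circ-\Delta.$$
Cauchy–Schwarz, (C.1) and (C.2) give $\mathbb E|\mathcal R_{ij}|\le C\sqrt Te^{-32T}$. If $X_0$ is Gaussian, so are all the factors, and their $L^4$ and $L^2$ norms are comparable. This proves (iii).

*Step 2: the fluctuation.* We have
$$\langle M,\Delta^\circ\rangle=\sum_kc_k\,\tilde Y_k^\top\,\frac{M-M^\top}2\,\tilde Y_{k-1}.$$
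This has the law of $g^\top Lg$, where $g$ is standard Gaussian and $L$ is symmetric with
$$\|L\|_F\le2\|M\|_F\Big(\sum_kc_k^2\Big)^{1/2},\qquad\|L\|\le2\|M\|\max_k|c_k|.$$
Its variance is $2\|L\|_F^2$. The Hanson–Wright inequality [16] states that $|g^\top Lg-\operatorname{tr}L|\le C(\|L\|_F\sqrt x+\|L\|x)$ with probability at least $1-2e^{-x}$. With (C.1), this proves (ii).

*Step 3: the bias.* Since $N^\top=-N$,
$$\mathbb E\,\tilde Y_k\tilde Y_{k-1}^\top=\sum_{0\le r,r'<q}(-1)^{r'}A^rD(A^\top)^{r'}\,(N^{r+r'})_{k,k-1}.$$
Only odd values $r+r'=2l+1$ contribute, and the terms with $l=0$ sum to $\nu_k\Delta$. Thus
$$\frac{\mathbb E\,\tilde Y_k\tilde Y_{k-1}^\top}{\nu_k}=\Delta+\sum_{l=1}^{q-2}\Gamma_l\,\frac{(N^{2l+1})_{k,k-1}}{\nu_k},\tag{C.3}$$
where the matrices $\Gamma_l$ do not depend on $k$ and satisfy $\|\Gamma_l\|\le2l+2$.

The entry $(N^{2l+1})_{k,k-1}$ is a sum over the $\binom{2l+1}l\le4^l$ nearest-neighbor walks of length $2l+1$ from $k$ to $k-1$. For $k\ge n$, none of them reaches the boundary index $q$. Label the edge $\{a-1,a\}$ by $a$. A walk has $l$ upward steps, each contributing a minus sign. Each upward step can be paired with a downward step on the same edge, leaving one downward step on edge $k$. Hence
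$$\frac{(N^{2l+1})_{k,k-1}}{\nu_k}=(-1)^l\sum_{\text{walks}}\ \prod_{a=1}^l\nu_{k+j_a}^2,\tag{C.4}$$
where $k+j_1,\dots,k+j_l$ are the edges of the upward steps and $|j_a|\le l$. The collection of offsets does not depend on $k$. Reflecting a walk about $k-\frac12$ and reversing it is a bijection on these walks that negates all offsets.

In terms of $v=n/k$,
$$\nu_{k+j}^2=\frac{T^2v^2}{4\big(4(n+jv)^2-v^2\big)}.$$
For $|j|<q$, this function is analytic on a neighborhood of the complex disk $|v|\le2$. It vanishes at zero and is bounded on the disk by $T^2/(16q^2)\le2^{-12}$. Replacing $v$ by $-v$ has the same effect as replacing $j$ by $-j$, so (C.4) is even in $v$.

The sum in (C.3) therefore equals $F(v_k)$ for an even analytic function $F$ with $F(0)=0$ and
$$\sup_{|v|\le2}\|F(v)\|\le\sum_{l\ge1}(2l+2)\,4^l\,2^{-12l}\le1.$$
Cauchy's estimate gives $F(v)=\sum_{a\ge1}F_av^{2a}$ with $\|F_a\|\le4^{-a}$. The constraints in (2.3) cancel all terms with $a\le m$. Since $v_k\le1$,
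$$\Big\|\sum_kw_kF(v_k)\Big\|\le\sum_k|w_k|\sum_{a>m}4^{-a}\le\tfrac43\sqrt m\,4^{-m}.$$
The matrix $\mathcal B$ is the antisymmetric part of this sum, which proves (i). ∎

The last lemma shows that nodes can be concealed in a fully observed network by spreading each of them over many coordinates.

**Lemma C.2.** *Let $T\ge1$ and $B\in\mathbb R^{d\times d}$ with $\|B\|\le1/10$. Designate some indices as visible, let $G^{\mathrm{vis}}$ be the corresponding principal block of $G_B$, and put $\gamma=[G^{\mathrm{vis}}]^2$. Draw a $p\times d$ matrix $U$ with orthonormal columns as follows.*

- *The visible columns are chosen uniformly from $\ell$ fixed orthonormal systems with mutually orthogonal spans.*
- *Every other column has independent uniform entries $\pm\mu^{-1/2}$ on its own block of $\mu$ coordinates, and is zero elsewhere. The blocks are disjoint from each other and from the supports of the visible systems.*

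*Let $\pi$ be the law of $-\frac12(I-UBU^\top)$. If $\mu\ge400T^2d^4$ and $5T\gamma\le\log(1+\ell/16)$, then $\mathrm{TV}(\mathbb P_\pi,\mathbb P_0)\le1/4$.*

*Proof. Step 1: whitening.* Extend the stationary process to the whole line and set $d\eta=dX+\frac12X\,dt$. Then $X_t=\int_{-\infty}^te^{-(t-s)/2}d\eta_s$. The path on $[0,T]$ is therefore determined by the integrals $\int\psi\,d\eta$, where $\psi$ ranges over
$$\mathcal H=L^2[0,T]\oplus\operatorname{span}(\psi_0),\qquad\psi_0(s)=e^{s/2}\mathbf 1\{s<0\}.$$
Given $U$, the transfer function from $dW$ to $d\eta$ is $(I-zUBU^\top)^{-1}$. The spectral density of $d\eta$ is thus $I+UG_BU^\top$.

By martingale convergence, it suffices to bound the total variation for the integrals against an arbitrary finite orthonormal family in $\mathcal H$. These integrals are standard Gaussian under $\mathbb P_0$. Given $U$, they are centered Gaussian with covariance
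$$I+S_U,\qquad S_U=(U\otimes I)\,S\,(U\otimes I)^\top.$$
Here the $(a,b)$ block $S_{ab}$ of $S$ is the compression of the Fourier multiplier $(G_B)_{ab}$ to the span of the family.

The Neumann series gives $\|G_B\|\le1/4$ and $\|G_B\|_F\le3|z|\,\|B\|_F$. In particular, $\|S\|\le1/4$. A scalar multiplier $G$, restricted to inputs in $L^2[0,T]$, has squared Hilbert–Schmidt norm $T[G]^2$. The unit vector $\psi_0$ adds at most $4[G]^2$, because its Fourier transform has modulus at most $2$. Hence $\|S_{ab}\|_F^2\le5T\,[(G_B)_{ab}]^2$, and so
$$\sum_{a,b\ \mathrm{visible}}\|S_{ab}\|_F^2\le5T\gamma,\qquad\|S\|_F^2\le Td.\tag{C.5}$$

*Step 2: the second moment.* Let $L_U$ be the likelihood ratio with respect to $\mathbb P_0$, and let $U'$ be an independent copy of $U$. A Gaussian integral gives
$$\mathbb E_{\mathbb P_0}[L_UL_{U'}]=\det(I-S_US_{U'})^{-1/2}.$$
The matrix $U^\top U'$ is diagonal, with entries $o_a\in[-1,1]$. On visible indices, $o_a$ equals the indicator $\iota$ that the same system was drawn twice, and $\mathbb P(\iota=1)=1/\ell$. The other $o_a$ are averages of $\mu$ random signs, independent of each other and of $\iota$.

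Let $S_1$ have blocks $\sqrt{|o_ao_b|}\,S_{ab}$, and let $S_2$ have blocks $\operatorname{sign}(o_ao_b)\sqrt{|o_ao_b|}\,S_{ab}$. Both have operator norm at most $1/4$, and they have the same Frobenius norm. Sylvester's determinant identity gives $\det(I-S_US_{U'})=\det(I-S_1S_2)$. Moreover,
$$-\tfrac12\log\det(I-S_1S_2)=\sum_{r\ge1}\frac{\operatorname{tr}\big((S_1S_2)^r\big)}{2r}\le\|S_1\|_F\|S_2\|_F\le5T\gamma\,\iota+Td\sum_{a\text{ not visible}}|o_a|,$$
where the last step uses (C.5).

For a non-visible index, $\mathbb E|o_a|\le\mu^{-1/2}$, and changing one sign changes $|o_a|$ by at most $2/\mu$. The bounded differences inequality gives
$$\mathbb Ee^{\lambda|o_a|}\le\exp\big(\lambda/\sqrt\mu+\lambda^2/(2\mu)\big),\qquad\lambda\ge0.$$
With $y=Td^2/\sqrt\mu\le1/20$, the chi-squared divergence of the mixture therefore satisfies
$$1+\chi^2\le\Big(1+\frac{e^{5T\gamma}-1}\ell\Big)e^{y+y^2/2}\le\frac{17}{16}\,e^{0.06}<\frac54.$$
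Finally, $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le\frac14$. ∎
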